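\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\VC}{V_{\mathcal C}}

\begin{document}

\title{A short proof of the concentration inequality for the\\ cross-validation of empirical risk minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cornec (2010) bounded the probability that a symmetric cross-validation estimate is far from the generalization error of an empirical risk minimizer over a VC class. The bound contains the minimum of an exponential term and a polynomial term, which were obtained by separate arguments. We derive both from one deterministic inequality: the absolute error is at most $H+2D$, where $H$ is centered and $D$ is the average uniform deviation on the training samples. A union bound gives the exponential term. Taking expectations removes $H$ and gives the polynomial term. Apart from the inequalities of Jensen, H\"older and Markov, the proof quotes only Hoeffding's lemma and Sauer's lemma. It also improves the constants and yields an $L_1$ bound that depends on the split only through the size of the training sample.
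\end{abstract}

\section{Introduction and motivation}

Suppose that a predictor is chosen by empirical risk minimization from $n$ independent observations, in a class of VC dimension $\VC$, with a loss bounded by $1$. Its generalization error $\widetilde R_n$ is unknown. Cross-validation estimates it by setting aside a fraction $p_n$ of the data, training on the rest, and averaging the test error over several splits. The resulting estimate $\widehat R_{CV}$ is an average of dependent terms, each of which may rest on a single test point.

The \textbf{main result} of Cornec \cite{Cor10} states that, for symmetric procedures and all $\varepsilon>0$,
\begin{equation}\label{eq:main}
\Pr(|\widehat R_{CV}-\widetilde R_n|\ge\varepsilon)\le B(n,p_n,\varepsilon)+V(n,p_n,\varepsilon),
\end{equation}
where
\begin{itemize}
\item $\displaystyle B(n,p_n,\varepsilon)=5\,(2n(1-p_n)+1)^{\frac{4\VC}{1-p_n}}\exp\Big(-\frac{n\varepsilon^2}{64}\Big)$,
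\item $\displaystyle V(n,p_n,\varepsilon)=\min\Bigg(\exp\Big(-\frac{np_n\varepsilon^2}{2}\Big),\ \frac{16}{\varepsilon}\sqrt{\frac{\VC(\Lambda+4)}{n(1-p_n)}}\Bigg)$,
\end{itemize}
and $\Lambda$ is a logarithmic term.

The statement varies within \cite{Cor10} in two respects, and we prove its strongest reading. First, the exponent $np_n\varepsilon^2/2$ is the one announced in its introduction, while its theorem ``Absolute error for cross-validation'' has the smaller $2np_n\varepsilon^2/25$. Second, its argument gives $\Lambda=\ln(2n(1-p_n)+1)$, but the theorem is printed with $\Lambda=\ln(2(1-p_n)+1)$. The missing $n$ is probably a misprint. We cover that version too, and even $\Lambda=0$, by one supplementary lemma that the rest of the proof does not use.

The proof differs from the original in the following ways.
\begin{itemize}
\item One pointwise inequality (Lemma \ref{lem:key}) treats both tails, for large and small test samples together. The best predictor in the class never enters.
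\item The centered term in that inequality carries no absolute value. For small test samples, where this term is the main obstacle in \cite{Cor10}, it need not be estimated at all.
\item One exponential moment, obtained from H\"older's inequality, gives both the tail and the mean of the other term. The bounded differences inequality is not needed.
\end{itemize}

Section 2 reviews earlier work, and Section 3 fixes the notation. Section 4 proves \eqref{eq:main}. The moment estimates it uses are proved in the Appendices.

\section{Short review of the literature on cross-validation}

Kearns and Ron \cite{KR99} introduced sanity-check bounds for the leave-one-out estimate. Two ideas used below are theirs: for an empirical risk minimizer this estimate is at least the training error, and such a one-sided comparison allows Markov's inequality to be applied. Anthony and Holden \cite{AH98} obtained related results for multifold procedures. Blum, Kalai and Langford \cite{BKL99} compared $k$-fold and hold-out estimates by convexity.

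Cornec \cite{Cor10} treated all symmetric procedures. We reuse, with proofs, two of his steps: the comparison with the training error in this generality, and the bound on the centered test error by Jensen's inequality and Hoeffding's lemma. One-sided versions of our variable $D$ also appear in his paper.

The closest later work that we know is by Aghbalou, Bertail, Portier and Sabourin \cite{ABPS22}, who extend the exponential and polynomial bounds to risks conditioned on a rare event. They prove two separate theorems, using a Bernstein-type bounded differences inequality and a chaining bound. Their rates have no logarithm of $n$, but contain unspecified constants. Lower bounds for $k$-fold cross-validation are given by Nachum, Urbanke and Weinberger \cite{NUW25}.

The probabilistic tools below are all known. The product form of H\"older's inequality is due to Finner \cite{Fin92}; see \cite{GLSS15,PRW15} for the related tail bounds for functions of overlapping sets of variables. Symmetrization and the finite maximal inequality are textbook material \cite{DL01}. The supplementary lemma follows Dudley's method \cite{Dud78}. Our contribution is the reduction of the whole theorem to Lemma \ref{lem:key}, which we have not found in earlier work.

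\section{Notations and definitions}

Let $Z_i=(X_i,Y_i)$, $1\le i\le n$, be i.i.d. For a predictor $\phi$ in a class $\mathcal C$, put $\ell_\phi(x,y)=L(y,\phi(x))$, where $L$ is the loss. For a nonempty $I\subseteq\{1,\dots,n\}$, put
\[
R(\phi)=\E\,\ell_\phi(Z_1),\qquad
\widehat R_I(\phi)=\frac1{|I|}\sum_{i\in I}\ell_\phi(Z_i),\qquad
D_I=\sup_{\phi\in\mathcal C}|\widehat R_I(\phi)-R(\phi)|.
\]
The predictor trained on $(Z_i)_{i\in I}$ is denoted by $\phi_I$; it is a function of these observations alone. For the full sample we write $\widehat R_n(\phi)$ and $\phi_n$. The generalization error is $\widetilde R_n=R(\phi_n)$. As usual, the learning rule and all suprema are taken to be measurable.

A cross-validation procedure is a random training set $I$, independent of the data, with test set $J=\{1,\dots,n\}\setminus I$. The indicator vectors of $I$ and $J$ are the $V_n^{tr}$ and $V_n^{ts}$ of \cite{Cor10}. We write $\E_I$ for the average over splits with the data held fixed. It is a finite weighted sum.

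\begin{definition}[Cross-validation estimator]
The estimator, its centered version and the average training deviation are
\[
\widehat R_{CV}=\E_I\widehat R_J(\phi_I),\qquad
H=\E_I\big[\widehat R_J(\phi_I)-R(\phi_I)\big],\qquad
D=\E_I D_I .
\]
\end{definition}

\begin{definition}[Shatter coefficients and VC dimension]
Let $\mathcal A$ consist of the sets $\{\ell_\phi>t\}$ with $\phi\in\mathcal C$ and $t\in[0,1]$. Let $\mathcal S(k)$ be the maximum, over $z_1,\dots,z_k$, of the number of vectors $(\mathbf 1_A(z_i))_{i\le k}$ with $A\in\mathcal A$. The VC dimension $\VC$ is the largest $k$ with $\mathcal S(k)=2^k$. As in \cite{Cor10}, $\VC\ge1$.
\end{definition}

We abbreviate $m=n(1-p_n)$ and $c_m=2\mathcal S(2m)$. Sauer's lemma, recalled in the Appendices, gives
\begin{equation}\label{eq:cm}
c_m\le2(2m+1)^{\VC}\le(2m+1)^{2\VC}.
\end{equation}

\section{Results}

\subsection{Hypotheses $\mathcal H$}

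We assume the following.
\begin{itemize}
\item The loss takes values in $[0,1]$, and $\VC$ is finite.
\item Each $\phi_I$, including $\phi_n$, minimizes the corresponding empirical risk over $\mathcal C$.
\item Every training set has size $m$, with $0<m<n$, and $\Pr(i\in I)$ is the same for all $i$. It is therefore equal to $m/n$.
\end{itemize}
These are the hypotheses of \cite{Cor10}, except that the learning rule may depend on the order of the observations. The last one implies that, for every value of the data,
\begin{equation}\label{eq:balance}
\E_I\widehat R_I(\phi)=\E_I\widehat R_J(\phi)=\widehat R_n(\phi)\qquad\text{for all }\phi\in\mathcal C .
\end{equation}
In particular this holds for $\phi=\phi_n$, which does not depend on the split.

\subsection{Cross-validation with large test samples}

\begin{proposition}[Large test sample]\label{prop:large}
Under $\mathcal H$, for every $\varepsilon>0$,
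\[
\Pr(|\widehat R_{CV}-\widetilde R_n|\ge\varepsilon)\le c_m^{\,n/m}e^{-n\varepsilon^2/32}+e^{-np_n\varepsilon^2/2}.
\]
\end{proposition}

This proposition and the next both come from the following inequality.

\begin{lemma}[Pointwise bound]\label{lem:key}
Under $\mathcal H$, for every value of the data,
\[
|\widehat R_{CV}-\widetilde R_n|\le H+2D .
\]
\end{lemma}

\begin{proof}
The total loss of $\phi_I$ is at most that of $\phi_n$ on $I$, and at least that of $\phi_n$ on $I\cup J$. Hence
\[
\widehat R_I(\phi_I)\le\widehat R_I(\phi_n)\qquad\text{and}\qquad \widehat R_J(\phi_n)\le\widehat R_J(\phi_I).
\]
Let $r=\widehat R_n(\phi_n)$. Averaging over the splits with \eqref{eq:balance} gives
\[
\E_I\widehat R_I(\phi_I)\le r\le\widehat R_{CV}.
\]
Again by \eqref{eq:balance}, $|r-\widetilde R_n|=|\E_I[\widehat R_I(\phi_n)-R(\phi_n)]|\le D$. Therefore
\begin{align*}
|\widehat R_{CV}-\widetilde R_n|
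&\le(\widehat R_{CV}-r)+D\\
&\le\widehat R_{CV}-\E_I\widehat R_I(\phi_I)+D\\
&=H+\E_I\big[R(\phi_I)-\widehat R_I(\phi_I)\big]+D\ \le\ H+2D.\qedhere
\end{align*}
\end{proof}

We also need one exponential moment for each of $H$ and $D$. The proof, given in the Appendices, does not use risk minimization.

\begin{lemma}[Exponential moments]\label{lem:mgf}
Under $\mathcal H$, for every $\lambda>0$:
\begin{enumerate}
\item[(a)] $\E H=0$ and $\E e^{\lambda H}\le e^{\lambda^2/(8np_n)}$;
\item[(b)] $\E e^{\lambda D}\le c_m^{\,n/m}\,e^{\lambda^2/(2n)}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:large}]
By Lemma \ref{lem:key}, an error of at least $\varepsilon$ forces $D\ge\varepsilon/4$ or $H\ge\varepsilon/2$. Apply Markov's inequality to $e^{\lambda D}$ with $\lambda=n\varepsilon/4$, and to $e^{\lambda H}$ with $\lambda=2np_n\varepsilon$.
\end{proof}

\subsection{Cross-validation with small test samples}

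When $np_n$ stays bounded, as for leave-one-out, the tail bound on $H$ does not tend to zero. We then use only that $H$ is centered.

\begin{proposition}[Small test sample]\label{prop:small}
Under $\mathcal H$, for every $\varepsilon>0$,
\[
\varepsilon\Pr(|\widehat R_{CV}-\widetilde R_n|\ge\varepsilon)\ \le\ \E|\widehat R_{CV}-\widetilde R_n|\ \le\ 2\,\E D\ \le\ 4\sqrt{\frac{\VC\ln(2m+1)}{m}} .
\]
\end{proposition}

\begin{proof}
The first inequality is Markov's. The second is the expectation of Lemma \ref{lem:key}, since $\E H=0$. For the third, Jensen's inequality and Lemma \ref{lem:mgf}(b) give $\lambda\,\E D\le\frac nm\ln c_m+\frac{\lambda^2}{2n}$. Optimizing in $\lambda$ gives $\E D\le\sqrt{2\ln(c_m)/m}$, and \eqref{eq:cm} concludes.
\end{proof}

This suffices for the bound that \cite{Cor10} derives. For the printed version, with no $n$ in the logarithm, we replace the last estimate by the following one, also proved in the Appendices.

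\begin{lemma}[Supplementary estimate]\label{lem:nolog}
Under $\mathcal H$, $\E D\le16\sqrt{\VC/m}$.
\end{lemma}

\begin{theorem}[Absolute error for cross-validation]\label{thm:main}
Under $\mathcal H$, inequality \eqref{eq:main} holds for every $\varepsilon>0$, with either value of $\Lambda$ in Section 1, and indeed with any $\Lambda\ge0$.
\end{theorem}

\begin{proof}
Let $P$ be the left side of \eqref{eq:main}. Since $n/m=1/(1-p_n)$, Proposition \ref{prop:large} and \eqref{eq:cm} give
\[
P\le(2m+1)^{\frac{2\VC}{1-p_n}}e^{-n\varepsilon^2/32}+e^{-np_n\varepsilon^2/2}\le B(n,p_n,\varepsilon)+e^{-np_n\varepsilon^2/2}.
\]
It remains to check that $P\le\frac{16}{\varepsilon}\sqrt{\VC(\Lambda+4)/m}$. For $\Lambda=\ln(2m+1)$ this follows from Proposition \ref{prop:small}. For any $\Lambda\ge0$ it follows from the same proposition and Lemma \ref{lem:nolog}, which give $P\le2\,\E D/\varepsilon\le\frac{16}{\varepsilon}\sqrt{4\VC/m}$.
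\end{proof}

\subsection{Discussion}

\subsubsection*{Comparison with the original proof}

In \cite{Cor10} the error is split into $H$ and a bias term, and each is shown to be small. The bias is compared with the optimal risk of the class through four suprema. These are controlled by McDiarmid's inequality and a Vapnik--Chervonenkis bound on their means. For small test samples, the lower tail of $H$ is bounded by a second decomposition, then integrated, then converted into an upper tail by a further lemma. The opposite tail of the error is treated on its own.

Lemma \ref{lem:key} replaces these decompositions and the conversion of tails. It does not require $H$ to be small, since $H$ vanishes in expectation. Lemma \ref{lem:mgf}(b) replaces the concentration step. Its proof also explains the exponent $1/(1-p_n)$ in $B$: for exponential moments, any symmetric family of training sets is as good as $n/m$ independent ones.

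\subsubsection*{What the shorter proof adds}

The polynomial bound holds without the term $B$. Moreover, every symmetric procedure satisfies
\[
\E|\widehat R_{CV}-\widetilde R_n|\le2\,\E D\le32\sqrt{\frac{\VC}{n(1-p_n)}} .
\]
The $L_1$ bounds of \cite{Cor10} contain either an additional term of order $(np_n)^{-1/2}$ or additional logarithmic factors. Neither is needed. The first inequality does not use the VC assumption, so it applies to any class whose expected uniform deviation can be bounded.

We have not treated the separate theorems of \cite{Cor10} on hold-out validation and on a refinement specific to $k$ folds. Theorem \ref{thm:main} itself covers the $k$-fold, leave-one-out and leave-$\upsilon$-out procedures.

\section{Appendices}

\subsection{Recalled results}

We quote two classical facts.

\begin{lemma}[Hoeffding \cite{Hoe63}]
If $\xi$ takes values in $[0,1]$, then $\E e^{s(\xi-\E\xi)}\le e^{s^2/8}$ for all real $s$.
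\end{lemma}

\begin{lemma}[Sauer \cite{Sau72}; see also \cite{DGL96}, Chapter 13]
We have $\mathcal S(k)\le(k+1)^{\VC}$ for all $k$, and $\mathcal S(k)\le(ek/\VC)^{\VC}$ for $k\ge\VC$.
\end{lemma}

Let $\sigma$ be a vector of $m$ independent uniform signs, independent of the data. For a finite nonempty $U\subset\mathbb R^m$, write $M(U)=\max_{u\in U}|\langle\sigma,u\rangle|$. Suppose that all vectors of $U$ have Euclidean norm at most $\rho$. Bounding a maximum by a sum and using $\cosh x\le e^{x^2/2}$ gives, for $s>0$,
\begin{equation}\label{eq:max}
\E_\sigma e^{sM(U)}\le2\sum_{u\in U}\prod_i\cosh(su_i)\le2|U|\,e^{s^2\rho^2/2}.
\end{equation}

\subsection{Proofs}

\subsubsection{Proof of Lemma \ref{lem:mgf}}

(a) Fix a split and condition on $(Z_i)_{i\in I}$. Then $H_I=\widehat R_J(\phi_I)-R(\phi_I)$ is the centered average of $np_n$ independent variables with values in $[0,1]$. So $\E H_I=0$, and Hoeffding's lemma gives $\E e^{\lambda H_I}\le e^{\lambda^2/(8np_n)}$. Both facts pass to $H=\E_IH_I$, the second because $e^{\lambda H}\le\E_Ie^{\lambda H_I}$.

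\medskip\noindent
(b) \emph{One split.} Fix $I$, let $(Z_i')$ be an independent copy of the data, and put
\[
U=\big\{(\mathbf 1_A(Z_i)-\mathbf 1_A(Z_i'))_{i\in I}:A\in\mathcal A\big\}.
\]
For every convex nondecreasing $\psi$,
\begin{equation}\label{eq:sym}
\E\psi(mD_I)\le\E\psi\Big(\sup_{\phi\in\mathcal C}\Big|\sum_{i\in I}\sigma_i\big(\ell_\phi(Z_i)-\ell_\phi(Z_i')\big)\Big|\Big)\le\E\psi(M(U)).
\end{equation}
Without the signs, the first inequality is Jensen's with respect to $(Z_i')$. The signs may then be inserted because swapping $Z_i$ and $Z_i'$ preserves the joint law. The second inequality follows from $\ell_\phi=\int_0^1\mathbf 1_{\{\ell_\phi>t\}}\,dt$.

The set $U$ has at most $\mathcal S(2m)$ vectors, each of norm at most $\sqrt m$. So \eqref{eq:max} and \eqref{eq:sym} give
\begin{equation}\label{eq:one}
\E e^{smD_I}\le c_m\,e^{ms^2/2}\qquad(s>0).
\end{equation}

\emph{All splits.} For each possible training set $I$, let $w_I$ be $n/m$ times its probability. By $\mathcal H$,
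\[
\sum_Iw_I=\frac nm,\qquad\sum_{I\ni i}w_I=1\quad\text{for every }i .
\]
Let $f_I\ge0$ be bounded functions, with $f_I$ depending only on $(Z_i)_{i\in I}$, and let $\E_{Z_i}$ denote integration in $Z_i$ alone. H\"older's inequality, applied to the factors with $I\ni i$, gives
\[
\E_{Z_i}\prod_If_I^{w_I}\le\prod_I(\E_{Z_i}f_I)^{w_I},
\]
since the other factors do not involve $Z_i$. Each $\E_{Z_i}f_I$ still depends only on variables indexed by $I$. We can therefore repeat this step for $i=1,\dots,n$, which gives Finner's inequality $\E\prod_If_I^{w_I}\le\prod_I(\E f_I)^{w_I}$.

Take $f_I=e^{smD_I}$, so that $\prod_If_I^{w_I}=e^{snD}$. By \eqref{eq:one},
\[
\E e^{snD}\le\big(c_me^{ms^2/2}\big)^{n/m}.
\]
The choice $s=\lambda/n$ proves (b). \hfill$\Box$

\subsubsection{Proof of Lemma \ref{lem:nolog}}

This is Dudley's chaining argument with explicit constants. Fix $I$ and let $F=\{(\mathbf 1_A(Z_i))_{i\in I}:A\in\mathcal A\}$. This set contains $0$, since $\{\ell_\phi>1\}$ is empty. By \eqref{eq:sym} with $\psi(x)=x$ and the triangle inequality, $m\,\E D_I\le2\,\E M(F)$. It therefore suffices to show, for fixed data, that
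\[
\E_\sigma M(F)\le8\sqrt{\VC m}.
\]
Let $F_0=\{0\}$. For $j\ge1$, let $F_j$ be a maximal subset of $F$ in which any two points differ in more than $4^{-j}m$ coordinates. For all $j\ge0$, every point of $F$ is within Euclidean distance $2^{-j}\sqrt m$ of $F_j$. For large $j$, $F_j=F$.

\emph{Size of $F_j$.} Let $j\ge1$ and write $|F_j|=e^{x\VC}$. We claim that $x<2j+3$. Suppose otherwise, so that $x\ge5$ and $4^j\le2^{x-3}$. Draw $k=\lceil2x\VC4^j\rceil$ coordinates independently and uniformly. Two distinct points of $F_j$ agree on all of them with probability at most $e^{-k4^{-j}}\le|F_j|^{-2}$. Hence some draw separates all pairs, and $|F_j|\le\mathcal S(k)\le(ek/\VC)^{\VC}$. This gives
\[
e^{x-1}\le k/\VC\le2x4^j+1\le x2^{x-2}+1 .
\]
At $x=5$ this is false, since $e^4>41$. It remains false for $x>5$, because the logarithmic derivative of the right side is at most $1/x+\ln2<1$. This proves the claim, and so $\ln(2|F_j|)\le(2j+4)\VC$.

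\emph{Summation.} Jensen's inequality and optimization in $s$ turn \eqref{eq:max} into $\E_\sigma M(U)\le\rho\sqrt{2\ln(2|U|)}$. Apply this to the differences between each point of $F_j$ and one nearest point of $F_{j-1}$. There are at most $|F_j|$ of them, each of norm at most $2^{1-j}\sqrt m$. Thus
\[
\E_\sigma M(F_j)-\E_\sigma M(F_{j-1})\le4\cdot2^{-j}\sqrt{(j+2)\VC m}.
\]
Now sum over $j\ge1$. We have $M(F_0)=0$ and, by concavity,
\[
\sum_{j\ge1}2^{-j}\sqrt{j+2}\le\Big(\sum_{j\ge1}2^{-j}(j+2)\Big)^{1/2}=2 .
\]
Hence $\E_\sigma M(F)\le8\sqrt{\VC m}$. \hfill$\Box$

\end{document}
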